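\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\p}{\mathbf p}
\newcommand{\E}{\mathbb E}
\newcommand{\EF}{\mathbb E_{\mathcal F}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Annealed Gibbs Sampling with Geometric Cooling: Power Control in Logarithmic Time for Wireless Networks of Bounded Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Wu and Ying proposed an annealed Gibbs sampler for distributed power control and coding-modulation adaptation. Their theorem says that, under logarithmic cooling, it nearly maximizes the queue-weighted sum of virtual link rates as time tends to infinity. We prove a finite-time theorem for this sampler under geometric cooling. Consider $n$ links in the plane with bounded node density, a bounded ratio of received power to noise, and a small power penalty. Let the queue lengths be fixed but arbitrary. From any initial configuration, after $O(\log n)$ time slots and with probability $1-\varepsilon$, the sampler attains the best value achievable with a given noise margin, up to a $\delta$ fraction of the optimum. The implied constant depends on $\delta$, $\varepsilon$, the margin and the two bounds, but not on the queue lengths. The order is optimal for this sampler: for small $\delta$ and $\varepsilon$ there are such networks on which every predetermined temperature sequence needs $\Omega(\log n)$ slots, and logarithmic cooling with any constant needs $\exp(\Omega(n^{1/4}))$ slots. For arbitrary topologies we obtain an exponential bound and show that exponential time cannot be avoided. The proof does not need the chain to mix at low temperature.
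\end{abstract}

\section{Introduction}
Every transmitter in a wireless network chooses a power level and a coding-modulation scheme, and its choice changes the rates that other links can sustain. The MaxWeight rule \cite{TE92} settles this conflict by maximizing the sum of the link rates weighted by the queue lengths. In the Signal-to-Interference-and-Noise-Ratio (SINR) model with finitely many rates, this objective is neither concave nor continuous. Centralized approximation algorithms are known for geometric networks \cite{Kes12,HT17}. Gibbs samplers are an attractive alternative because each update needs only local information. They underlie the CSMA algorithms of \cite{JW10,NTS12} and the power control algorithm of \cite{QZC11}.

Zhou, Wu and Ying \cite{ZWY11} designed an annealed Gibbs sampler for continuous powers and finite rate sets. Their main result \cite[Theorem 2]{ZWY11} uses the temperature $K_0/\log(2+\min\{t,N\})$, where $K_0$ is $2n$ times the range of the objective and $n$ is the number of links. It states that, for large $N$ and in the limit $t\to\infty$, the configuration is $(1-\delta)$-optimal with probability $1-\varepsilon$. No running time is given, and we will see that this schedule can need $e^{\Omega(n^2)}$ slots. The later optimality theorem of Kwak and Shroff \cite{KS18} is also asymptotic, as are the classical annealing theorems \cite{GG84,Haj88}. The mixing-time bounds for CSMA in \cite{JLNSW12} cover a fraction of the capacity region. Bounds that scale well with the network have been obtained for other algorithms, which explicitly cut the network into pieces \cite{SR08,SS10}.

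Outside networking, Catoni \cite{Cat92} analyzed exponential schedules on a fixed finite landscape. Geometric cooling is known to be efficient on certain fractal landscapes \cite{Sor91} and for minimum spanning trees \cite{Weg05,DRW22}, where different scales are resolved at different temperatures. Chen et al.\ \cite{CMRW23} proved exponential lower bounds for approximating independent sets by annealing, and a polynomial upper bound on forests. Closest to our method is the work of Liu et al.\ \cite{LMRRW24}, who use entropy dissipation to analyze slowly mixing chains at a fixed temperature. The idea that dissipation forces local equilibrium goes back to Holley \cite{Hol71}.

Local equilibrium at one temperature does not solve our problem, because queue lengths can differ by many orders of magnitude. By the time the temperature is low enough for the short queues, the regions with long queues are frozen and need not be near equilibrium even locally. One has to show that the value gained there is not lost later. We do so by accounting for entropy along the whole schedule. Our results are as follows.
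\begin{itemize}
\item Theorem \ref{thm:main} gives a finite-time guarantee under geometric cooling, for fixed but arbitrary queue lengths. The benchmark is the optimum with a noise margin, which can be arbitrarily small but cannot be dropped. The cooling rate depends on the size of the pieces into which the network can be cut at small cost. The algorithm is not told the pieces.
\item Fix the accuracy, the confidence and the margin. For networks in the plane with bounded density and a bounded ratio of received power to noise, $O(\log n)$ slots suffice from any start (Corollary \ref{cor:main}). For arbitrary topologies with bounded out-degree and a polynomially bounded ratio, $e^{O(n\log n)}$ slots suffice.
\item For small $\delta$ and $\varepsilon$, both bounds are optimal for this sampler, the second up to the constant in the exponent (Theorem \ref{thm:lower} and Proposition \ref{prop:dense}). Logarithmic cooling can need $\exp(\Omega(n^{1/4}))$ slots at bounded density, however $K_0$ and $N$ are tuned.
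\end{itemize}

\section{System Model}
We use the model of \cite{ZWY11}. The network is a directed graph $(\mathcal V,\mathcal E)$ with $n=|\mathcal E|\ge2$ links. Let $\mathcal T$ be the set of transmitters, that is, nodes with an outgoing link, so that $|\mathcal T|\le n$. Let $d$ be the largest out-degree. Transmitter $a$ chooses a vector $\p_a$ in the simplex
$$\mathcal P_a=\Big\{(p_{ab})_{b:(ab)\in\mathcal E}:\ p_{ab}\ge0,\ \sum_b p_{ab}\le p_a^{\max}\Big\}.$$
Put $\mathcal P=\prod_a\mathcal P_a$, and let $\lambda=\prod_a\lambda_a$ be the uniform probability distribution on $\mathcal P$.

The gain from node $x$ to node $b$ is $g_{xb}<\infty$, and the noise at $b$ is $n_b>0$. The SINR of link $(ab)$ is
$$\gamma_{ab}(\p)=\frac{p_{ab}g_{ab}}{n_b+\sum_{(xy)\ne(ab)}p_{xy}g_{xb}}.$$
The link uses the fastest coding-modulation scheme that its SINR allows. Its rate is therefore $r_{ab}(\gamma_{ab})$, where $r_{ab}$ is nondecreasing and right-continuous, takes finitely many values, and has $r_{ab}(0)=0$. Given queue lengths $q_{ab}\ge0$ and a power penalty $\epsilon_0\ge0$, the MaxWeight problem is
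\begin{equation}\label{eq:true}
\max_{\p\in\mathcal P}\ \sum_{(ab)}q_{ab}\,r_{ab}(\gamma_{ab}(\p))-\epsilon_0\sum_{(ab)}p_{ab}.
\end{equation}
As in \cite{ZWY11}, the queue lengths are read at the start of a super time slot of $T$ slots and are held fixed during it. Logarithms are natural, and $\osc f=\sup f-\inf f$.

\section{Algorithm}
\subsection{Neighborhood and Virtual Rate}
Fix a gain threshold $\alpha$. The neighborhood $\mathcal N^1(b)$ consists of $b$ and the nodes $x$ with $\max\{g_{xb},g_{bx}\}\ge\alpha$. The two ends of a link are assumed to be neighbors. Let $\xi_b$ bound the interference at $b$ from non-neighbors, and put $\hat n_b=n_b+\xi_b$. The virtual rate and the objective of \cite[Theorem 2]{ZWY11} are
$$\tilde r_{ab}(\p)=r_{ab}\Bigg(\frac{p_{ab}g_{ab}}{\hat n_b+\sum_{(xy)\ne(ab),\,x\in\mathcal N^1(b)}p_{xy}g_{xb}}\Bigg),
\qquad U(\p)=\sum_{(ab)}q_{ab}\tilde r_{ab}(\p)-\epsilon_0\sum_{(ab)}p_{ab}.$$
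Let $U^*=\max U\ge0$. Let $U^*_\kappa$ be the same maximum when every $\hat n_b$ is replaced by $(1+\kappa)\hat n_b$. We call $\kappa$ the \emph{noise margin}. Define
$$\Delta=U^*+\epsilon_0\sum_a p_a^{\max},\qquad
\Gamma=\max_{(ab)\in\mathcal E}\ \frac1{\hat n_b}\sum_{x\in\mathcal T\cap\mathcal N^1(b)}p_x^{\max}g_{xb}.$$
We assume $\Delta>0$. Always $\osc U\le\Delta$. If the penalty is small, in the sense that $\epsilon_0\sum_ap_a^{\max}\le U^*$, then $\Delta\le2U^*$.

The function $U$ is a sum of \emph{terms}. Each term has a \emph{scope}, which contains the transmitters it depends on, and a \emph{weight}, which is its oscillation.
\begin{itemize}
\item The link term $q_{ab}\tilde r_{ab}$ has scope $\mathcal T\cap\mathcal N^1(b)$ and weight $q_{ab}r_{ab}(p_a^{\max}g_{ab}/\hat n_b)$.
\item The penalty term $-\epsilon_0\sum_bp_{ab}$ has scope $\{a\}$ and weight $\epsilon_0p_a^{\max}$.
\end{itemize}
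Let $\bar w$ be the maximum, over transmitters $a$, of the total weight of the terms whose scope contains $a$.

\subsection{Decision Set}
In each slot the transmitters run the contention protocol of \cite{NTS12,ZWY11} with $W$ control slots. It produces a decision set $\mathcal D$ in which no two transmitters are within two hops. Hence $\mathcal D$ meets each scope at most once. The decision sets are i.i.d., and each is independent of the past. Let $\rho>0$ be a lower bound on $\Pr(a\in\mathcal D)$ for all $a$.

A transmitter joins $\mathcal D$ whenever its uniform backoff is strictly smaller than those of all other transmitters within two hops. Suppose there are at most $M$ of these, and take $W\ge\max\{2,M+1\}$. Then
$$\Pr(a\in\mathcal D)\ge\frac1W\sum_{i=0}^{W-1}\Big(\frac iW\Big)^{M}\ge\frac{(1-1/W)^{M+1}}{M+1}\ge\frac1{4(M+1)},$$
so we may take $\rho=1/(4(M+1))$.

\subsection{Power Update and Cooling Schedule}
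Let $\pi_t$ be the distribution whose density with respect to $\lambda$ is proportional to $e^{U/K_t}$. Slot $t=0,1,\dots,T-1$ takes the virtual powers $\p(t)$ to $\p(t+1)$ in three steps.
\begin{enumerate}
\item[(1)] A decision set $\mathcal D$ is generated.
\item[(2)] Each $a\in\mathcal D$ redraws $\p_a$ from its conditional distribution under $\pi_t$ given all other powers.
\item[(3)] The new powers and interference levels are announced to the neighbors.
\end{enumerate}
After $T$ slots, $\p(T)$ becomes the real power configuration. Since $\mathcal D$ meets each scope at most once, step (2) draws $\p_{\mathcal D}$ from $\pi_t(\cdot\,|\,\p_{\mathcal D^c})$.

For a transmitter with one outgoing link, step (2) is exactly the update of \cite{ZWY11}. For several outgoing links, the rule in \cite{ZWY11} changes the active link only after a power of exactly zero has been drawn, an event of probability zero. We avoid this by redrawing the whole vector $\p_a$. Our only other change is the schedule:
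\begin{equation}\label{eq:schedule}
K_t=K_0e^{-t/\tau}.
\end{equation}

\subsection{Required Information}
Step (2) involves only the terms whose scope contains $a$, so it uses the same local information as \cite{ZWY11}. The nodes must also share $K_0$, $\tau$ and $T$. As in \cite{ZWY11}, choosing $K_0$ requires an upper bound on $\Delta$, and we do not count the time needed to distribute it. Overestimating $\Delta$ by a factor polynomial in $n$ adds only $O(\tau\log n)$ slots.

\subsection{Analysis}
Let $\mu_t$ be the law of $\p(t)$, and let $\KL$ denote relative entropy. The \emph{dissipation} in slot $t$ is
$$\sigma_t=\KL(\mu_t\|\pi_t)-\KL(\mu_{t+1}\|\pi_t).$$
For $A\subseteq\mathcal T$, the distance of $A$ from equilibrium is measured by
$$H_t(A)=\E_{\mu_t}\,\KL\big(\mu_t(\cdot\,|\,\p_{A^c})\,\big\|\,\pi_t(\cdot\,|\,\p_{A^c})\big).$$
The first lemma bounds the total dissipation and shows that it controls $H_t$.

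\begin{lemma}\label{lem:diss}
Let $\p(0)\sim\lambda$, and let $K_t$ be nonincreasing.
\begin{enumerate}
\item[(i)] We have $\sigma_t\ge0$ and $\sum_{t\ge0}K_t\sigma_t\le\Delta$.
\item[(ii)] Let $A$ be the union of disjoint sets $B_1,\dots,B_m\subseteq\mathcal T$. Suppose that no scope meets two of them, and that changing the powers in any one $B_i$ changes $U$ by at most $LK_t$. Then $\sigma_t\ge\rho e^{-L}H_t(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:diss}.
\end{proof}

\begin{definition}
An \emph{$(\eta,k)$-partition} is a family of disjoint subsets of $\mathcal T$, called \emph{blocks}, with three properties. Each block has at most $k$ transmitters. No scope meets two blocks. The \emph{cut terms}, those whose scope is not contained in a block, have total weight at most $\eta\Delta$. The blocks need not cover $\mathcal T$.
\end{definition}

\begin{thm}\label{thm:main}
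Let $\delta,\varepsilon,\kappa\in(0,1)$, and put
$$\theta=\frac\delta{13},\qquad \ell=1+\log\frac4\varepsilon,\qquad h=d\log\max\Big\{\frac{\Gamma+2}{\kappa},\frac1\theta\Big\}.$$
Suppose that there is an $(\eta,k)$-partition with
\begin{equation}\label{eq:eta}
\eta\log(kh/\theta^2)\le\theta^2 .
\end{equation}
Run the sampler with the schedule \eqref{eq:schedule}, where
\begin{equation}\label{eq:tau}
\tau\ge\tau_0:=\frac{4}{\theta^2\varepsilon\rho}\exp\Big(\max\Big\{\frac{kh}\theta,\frac{2\ell}{\theta^2}\Big\}\Big).
\end{equation}
Assume one of the following:
\begin{enumerate}
\item[(a)] $\p(0)\sim\lambda$ and $K_0\ge\min\{\Delta,k\bar w/\theta\}$;
\item[(b)] $\p(0)$ is arbitrary and $K_0\ge2n^2\Delta$.
\end{enumerate}
Then for every positive integer
\begin{equation}\label{eq:T}
T\ge\tau\log\frac{K_0(nh+2\ell)}{\theta^2\Delta}
\end{equation}
we have
\begin{equation}\label{eq:goal}
\Pr\big(U(\p(T))\ge U^*_\kappa-\delta\Delta\big)\ge1-\varepsilon .
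\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:main}. The idea is that the gain in $U$ is at least the integral, over the temperature, of the entropy lost by the network. A block close to equilibrium has lost about as much entropy as it would in isolation. For a frozen block we claim no loss at all. This costs little, because a block freezes only at a temperature that is small compared with its own weight.
\end{proof}

\begin{definition}
A network has \emph{density at most $D$} if its nodes lie in the plane and, for some $r_0>0$, neighbors are at distance at most $r_0$ and every closed disk of radius $r_0$ contains at most $D$ nodes. The gains are otherwise arbitrary.
\end{definition}

\begin{cor}\label{cor:main}
Let the queue lengths be arbitrary, and use the notation of Theorem \ref{thm:main} with $\tau=\tau_0$.
\begin{enumerate}
\item[(i)] In every network one can take $k=n$. With $K_0=2n^2\Delta$, \eqref{eq:goal} holds from any start after $\exp(O(nh/\delta+\ell/\delta^2))$ slots.
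\item[(ii)] In a network of density at most $D$ one can take $k=O(\delta^{-4}\log^2(h/\delta))$. There is a constant
$$C=\exp\Big(O\big(h\delta^{-5}\log^2(h/\delta)+\ell\delta^{-2}\big)\Big)$$
such that, with $K_0=2n^2\Delta$, \eqref{eq:goal} holds from any start for all $T\ge C\log n$. With $K_0=k\bar w/\theta$ and $\p(0)\sim\lambda$, it holds for all $T\ge C\log(2R)$, where $R=n\bar w/\Delta\ge1$. The implied constants depend only on $D$.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

When $\epsilon_0=0$, the quantity $R$ in (ii) is, up to factors depending on $D$, the ratio of the largest link weight to the average one.

{\em Remark 1:} The margin cannot be dropped. If a link reaches its lowest threshold only at exactly full power, a sampler that draws powers from a density never serves it. Such degenerate cases are the only obstruction. Outside finitely many hyperplanes no SINR equals a threshold, so a small enough margin changes no rate. Hence $\lim_{\kappa\downarrow0}U^*_\kappa\ge\operatorname{ess\,sup}U$. Suppose that $\operatorname{ess\,sup}U=U^*>0$. Choose $\kappa$ with $U^*_\kappa\ge(1-\delta/2)U^*$, and apply Corollary \ref{cor:main}(i) with accuracy $\delta U^*/(2\Delta)$. This gives $U(\p(T))\ge(1-\delta)U^*$ with probability at least $1-\varepsilon$, the conclusion of \cite[Theorem 2]{ZWY11}, at a finite time and in any topology.

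{\em Remark 2:} Real rates are at least the virtual ones. If $\xi_b\le\kappa n_b$ for all $b$, then $U^*_\kappa$ is at least the optimum of \eqref{eq:true} with noise $(1+\kappa)^2n_b$. In that case \eqref{eq:goal} is also a guarantee for the problem with global interference.

\section{Lower Bounds}
In this section $\p(0)\sim\lambda$, and the temperatures form an arbitrary deterministic positive sequence. The sequence may depend on the instance and need not decrease. A schedule that succeeds from every start also succeeds from $\lambda$, so the bounds cover worst-case starts too. In both networks below, every transmitter has one link, $p_a^{\max}=3$, $\hat n_b=2$ and $\epsilon_0=0$. A link has rate $1$ if its SINR is at least $1$, and rate $0$ otherwise. Both networks satisfy $U^*_{1/2}=U^*=\Delta$.

\subsection{A Network of Link Pairs}
A \emph{pair} consists of two links along opposite sides of a unit square, with the transmitters at opposite corners. Place the pairs along a line with spacing $10$. Let the gain at distance $l>0$ be $l^{-3.5}$, and take $\alpha=2^{-3.5}$ and $n_b=\xi_b=1$. Nodes of different pairs are not neighbors, the density is at most $4$, and $\Gamma=3$.

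Fix $\nu\in(0,1]$. A pair of \emph{scale} $w$ has queue lengths $(1+\nu)w$ and $w$. The network $\mathcal G_{m,\nu}$ has $2^i$ pairs of scale $2^{-i}$ for each $i=0,\dots,m-1$. Thus $n=2(2^m-1)$ and $U^*=(1+\nu)m$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\delta\le c$, and suppose that the sampler on $\mathcal G_{m,\delta/c}$ satisfies $\Pr(U(\p(T))\ge(1-\delta)U^*)\ge1-c$. Then
$$T\ge\frac m8\,e^{c/\delta}\qquad\text{and}\qquad \frac{\max_{t<T}K_t}{\min_{t<T}K_t}\,\log(2T)\ge\sqrt{n/8}.$$
In particular, if $K_t=K_0/\log(2+\min\{t,N\})$ for any $K_0$ and $N$, then $T\ge\frac12\exp(n^{1/4}/3)$.
\end{thm}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

On these networks $\log n$ and $\log(2R)$ are both of order $m$. So both bounds of Corollary \ref{cor:main}(ii) have the optimal order.

\subsection{A Dense Network}
Take $n\ge3$ links with distinct endpoints. Let all gains equal $1$, let all nodes be neighbors, and let only link $1$ have a nonempty queue.

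\begin{prop}\label{prop:dense}
On this network, $\Pr(U(\p(T))>0)\le(T+1)\,n/(n-2)!$.
\end{prop}
\begin{proof}
We have $U>0$ exactly when $p_1\ge2+p_2+\dots+p_n$. Let $\mathcal S$ be the set on which some $n-2$ of $p_2,\dots,p_n$ have sum at most $1$. Then $\{U>0\}\subseteq\mathcal S$ and $\lambda(\mathcal S)\le n/(n-2)!$. On every coordinate line through a point outside $\mathcal S$, the function $U$ vanishes. So, until it enters $\mathcal S$, the sampler agrees with the chain that always redraws uniformly. That chain has law $\lambda$ at all times, and a union bound finishes the proof.
\end{proof}

Here $d=1$ and $\Gamma=3n/2$, so $h=O(\log n)$ for fixed $\delta$ and $\kappa$. The exponent $O(n\log n)$ in Corollary \ref{cor:main}(i) therefore has the optimal order.

\section{Discussion and Conclusion}
At bounded density and bounded $\Gamma$, with a fixed noise margin and fixed small $\delta$ and $\varepsilon$, the best worst-case annealing time of the sampler is $\Theta(\log n)$. Geometric cooling attains it, while logarithmic cooling needs stretched-exponential time.

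The constant $C$ is far too large to guide an implementation. Its logarithm is of order $\delta^{-5}$ up to logarithmic factors, whereas Theorem \ref{thm:lower} forces only order $\delta^{-1}$. We leave this gap open. The lower bounds concern this sampler with predetermined temperatures, and say nothing about other distributed algorithms. Finally, like the theorem of \cite{ZWY11}, our results treat queue lengths that stay fixed during the annealing.

\appendices
\section{Proof of Lemma \ref{lem:diss}}\label{app:diss}
A slot replaces $d\mu_t/d\pi_t$ by an average of its conditional expectations. By induction, the density $u_t=d\mu_t/d\lambda$ lies between two positive constants for each $t$. All entropies and expectations in this appendix and the next are therefore finite.

Fix $t$, and write $\mu=\mu_t$ and $\pi=\pi_t$, with set subscripts denoting marginals. For disjoint $S,S'\subseteq\mathcal T$, define the conditional relative entropy
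$$\mathcal H(S|S')=\KL(\mu_{S\cup S'}\|\pi_{S\cup S'})-\KL(\mu_{S'}\|\pi_{S'})\ge0 .$$
It satisfies the chain rule, and $H_t(A)=\mathcal H(A|A^c)$. Convexity of relative entropy gives
\begin{equation}\label{eq:mono}
\mathcal H(S|S'')\ge\mathcal H(S|S')\quad\text{if } S'\subseteq S''\subseteq S^c\text{ and }\pi(\p_S|\p_{S''})=\pi(\p_S|\p_{S'}).
\end{equation}
Given $\mathcal D$, the updated law has relative entropy $\KL(\mu_{\mathcal D^c}\|\pi_{\mathcal D^c})$ with respect to $\pi$. Using convexity again,
\begin{equation}\label{eq:sigma}
\sigma_t\ge\E_{\mathcal D}\,\mathcal H(\mathcal D|\mathcal D^c)\ge0 .
\end{equation}

\emph{Part (i).} Put $F_t=\KL(\mu_t\|\lambda)\ge0$, so that $F_0=0$. Then
$$K_t\sigma_t=\E U(\p(t+1))-\E U(\p(t))-K_t(F_{t+1}-F_t).$$
Summation by parts gives $\sum_{t<T}K_t(F_{t+1}-F_t)=K_{T-1}F_T+\sum_{t=1}^{T-1}(K_{t-1}-K_t)F_t\ge0$. Hence $\sum_{t<T}K_t\sigma_t\le\osc U\le\Delta$.

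\emph{Part (ii).} We combine a Shearer-type inequality, the perturbation argument of Holley and Stroock \cite{HS87}, and tensorization as in Caputo and Parisi \cite{CP21}.

First consider a single set $B$. For a probability measure $\varpi$ on $\prod_{a\in B}\mathcal P_a$, a positive function $f$ and a set $S\subseteq B$, let
$$\mathrm{Ent}^\varpi_S(f)=\inf_{\varphi}\int\Big(f\log\frac f\varphi-f+\varphi\Big)\,d\varpi ,$$
where $\varphi$ ranges over positive functions of $\p_{B\setminus S}$. The infimum is attained at the conditional expectation of $f$. So if $f\varpi$ is a probability measure, $\mathrm{Ent}^\varpi_S(f)$ is the quantity $\mathcal H(S|B\setminus S)$ for the pair $(f\varpi,\varpi)$. It is also homogeneous of degree one in $f$.

Take $\varpi=\lambda_B$, normalize $f$, and order $B$. The chain rule and \eqref{eq:mono}, applied to the pair $(f\lambda_B,\lambda_B)$, give
$$\mathrm{Ent}^{\lambda_B}_S(f)\ge\sum_{a\in S}\mathcal H\big(\{a\}\,\big|\,\{x\in B:x<a\}\big),$$
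with equality for $S=B$. Hence $\E_{\mathcal D}\mathrm{Ent}^{\lambda_B}_{\mathcal D\cap B}(f)\ge\rho\,\mathrm{Ent}^{\lambda_B}_B(f)$. Now suppose that $z\le d\varpi/d\lambda_B\le ze^L$ for some $z>0$. The integrand defining $\mathrm{Ent}$ is nonnegative, so
\begin{equation}\label{eq:oneblock}
\E_{\mathcal D}\mathrm{Ent}^\varpi_{\mathcal D\cap B}(f)\ge z\rho\,\mathrm{Ent}^{\lambda_B}_B(f)\ge\rho e^{-L}\,\mathrm{Ent}^\varpi_B(f).
\end{equation}

Return to the pair $(\mu,\pi)$. Put $S_i=A^c\cup B_1\cup\dots\cup B_{i-1}$ and $\mathcal D_i=\mathcal D\cap B_i$. Under $\pi$, the vectors $\p_{B_i}$ are independent given $\p_{A^c}$. By the chain rule and \eqref{eq:mono},
$$\mathcal H(\mathcal D|\mathcal D^c)=\mathcal H(\mathcal D\setminus A|\mathcal D^c)+\sum_i\mathcal H(\mathcal D_i|\mathcal D^c\cup S_i)
\ge\sum_i\mathcal H\big(\mathcal D_i\,\big|\,S_i\cup(B_i\setminus\mathcal D_i)\big).$$
For each value of $\p_{S_i}$, apply \eqref{eq:oneblock} with $\varpi=\pi(\p_{B_i}|\p_{S_i})$ and $f\varpi=\mu(\p_{B_i}|\p_{S_i})$. By hypothesis, the density of this $\varpi$ varies by a factor of at most $e^L$. Averaging over $\p_{S_i}$ and using \eqref{eq:sigma}, we get
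$$\sigma_t\ge\rho e^{-L}\sum_i\mathcal H(B_i|S_i)=\rho e^{-L}H_t(A).$$
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We first find a product set of good configurations.

\begin{lemma}\label{lem:box}
There is a set $\mathcal C=\prod_a\mathcal C_a\subseteq\mathcal P$ with $\lambda_a(\mathcal C_a)\ge e^{-h}$ for all $a$, such that $U^\circ:=\inf_{\mathcal C}U\ge U^*_\kappa-\theta\Delta$.
\end{lemma}
\begin{proof}
Let $\p^\circ$ attain $U^*_\kappa$, and let $\zeta=\min\{\kappa/(\Gamma+2),\theta\}$. Put $\mathcal C_a=(1-\zeta)\p^\circ_a+\zeta\mathcal P_a$. This set lies in $\mathcal P_a$ and has measure at least $\zeta^d=e^{-h}$. Let $I^\circ$ be the interference from neighbors on link $(ab)$ under $\p^\circ$. On $\mathcal C$, the virtual SINR of that link is at least
$$\frac{(1-\zeta)p^\circ_{ab}g_{ab}}{(1+\zeta\Gamma)\hat n_b+(1-\zeta)I^\circ}\ge\frac{p^\circ_{ab}g_{ab}}{(1+\kappa)\hat n_b+I^\circ},$$
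because $1+\zeta\Gamma\le(1-\zeta)(1+\kappa)$. The penalty exceeds that of $\p^\circ$ by at most $\zeta\epsilon_0\sum_ap_a^{\max}\le\theta\Delta$.
\end{proof}

We assume (a) until the last step of the proof. Put $\varepsilon'=\varepsilon/4$. Let $\mathcal F$ be any event with $\Pr(\mathcal F)\ge\varepsilon'$, and let $\EF$ denote expectation given $\mathcal F$. We will prove that
\begin{equation}\label{eq:claim}
\EF\,U(\p(T))\ge U^\circ-12\theta\Delta .
\end{equation}
By Lemma \ref{lem:box}, the event $\{U(\p(T))<U^*_\kappa-13\theta\Delta\}$ must then have probability less than $\varepsilon'$. We will repeatedly use the following consequence of Jensen's inequality:
\begin{equation}\label{eq:jensen}
\E e^Z\le1\quad\Longrightarrow\quad\EF Z\le\log(1/\varepsilon')=\ell-1 .
\end{equation}

Adding a constant to $U$ changes neither the sampler nor \eqref{eq:claim}. We add $\epsilon_0p_a^{\max}$ to the penalty term of each $a$, keeping the value of $\Delta$. Now every term lies between $0$ and its weight, and $0\le U\le\Delta$.

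For a block $B$, let $U_B$ be the sum of the terms whose scope lies in $B$. Let $\omega_B$ be the total weight of the cut terms whose scope meets $B$, and put $\Delta_B=\osc U_B+\omega_B$. Changing $\p_B$ changes $U$ by at most $\Delta_B$. Let $\omega$ be the total weight of all cut terms. The functions $U_B$ depend on disjoint sets of variables, so
\begin{equation}\label{eq:sums}
0\le U-\sum_BU_B\le\omega,\qquad \sum_B\omega_B\le\omega\le\eta\Delta\le\theta^2\Delta,\qquad \sum_B\osc U_B\le\Delta,\qquad\sum_B\Delta_B\le2\Delta .
\end{equation}
Define
$$\Phi(K)=K\log\int e^{U/K}d\lambda,\qquad z_B(\beta)=\log\int e^{\beta U_B}d\lambda,\qquad\psi_B(K)=Kz_B(1/K).$$
Let $I_B(K)=-\psi_B'(K)$. With $\beta=1/K$, this equals $\beta z_B'(\beta)-z_B(\beta)$, which vanishes at $\beta=0$ and has derivative $\beta z_B''(\beta)\ge0$. Thus $I_B$ is nonnegative and nonincreasing in $K$. Jensen's inequality, Hoeffding's lemma and Lemma \ref{lem:box} give
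\begin{equation}\label{eq:psi}
\E_\lambda U_B\le\psi_B(K)\le\E_\lambda U_B+\frac{\Delta_B^2}{8K},\qquad\psi_B(K)\ge\inf_{\mathcal C}U_B-Kh|B| .
\end{equation}

The next lemma converts lost entropy into gained value. The identity \eqref{eq:fluct} in its proof is the integral fluctuation relation of statistical physics \cite{Jar97,Sei05}.

\begin{lemma}\label{lem:clausius}
Let $0\le s<T$. For $s<t<T$, let $\phi_t$ be a probability density with respect to $\lambda$ such that $\log\phi_t$ is bounded. Then
$$\EF U(\p(T))\ge\EF\big[U(\p(s))-K_s\log u_s(\p(s))\big]+\sum_{t=s+1}^{T-1}(K_{t-1}-K_t)\,\EF\log\phi_t(\p(t))-K_s\ell .$$
\end{lemma}
\begin{proof}
Put $\phi_T=1$ and $Q_t=\sum_{j=s}^{t-1}[U(\p(j+1))-U(\p(j))]/K_j$. Let $P_j$ be the transition kernel of slot $j$. Since $P_j$ preserves $\pi_j$,
$$\int_x\lambda(dx)\,P_j(x,dy)\,e^{-(U(y)-U(x))/K_j}=\lambda(dy).$$
Applying this for $j=s,\dots,t-1$ in turn gives
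\begin{equation}\label{eq:fluct}
\E\Big[e^{-Q_t}\frac{\phi_t(\p(t))}{u_s(\p(s))}\Big]=\int\phi_t\,d\lambda=1 .
\end{equation}
By \eqref{eq:jensen}, $\EF Q_t\ge\EF[\log\phi_t(\p(t))-\log u_s(\p(s))]-\ell$ for $s<t\le T$. Summation by parts gives
$$U(\p(T))-U(\p(s))=\sum_{t=s+1}^{T-1}(K_{t-1}-K_t)Q_t+K_{T-1}Q_T .$$
The coefficients are nonnegative and sum to $K_s$. Substituting the bounds on $\EF Q_t$ proves the lemma.
\end{proof}

We also need to transfer tail bounds from $\pi_t$ to the sampler. For $A\subseteq\mathcal T$, let $\Lambda_{t,A}$ be the value at $\p(t)$ of
$$\log\frac{\mu_t(\p_A|\p_{A^c})}{\pi_t(\p_A|\p_{A^c})}.$$

\begin{lemma}\label{lem:transfer}
We have $\EF\Lambda_{t,A}\le1+H_t(A)/\varepsilon'$. If $Y$ is bounded and $\E_{\pi_t}[e^Y|\p_{A^c}]\le1$ for all $\p_{A^c}$, then $\EF Y(\p(t))\le\ell+H_t(A)/\varepsilon'$.
\end{lemma}
\begin{proof}
Under the measure $\mu_t(\p_{A^c})\pi_t(\p_A|\p_{A^c})$, the likelihood ratio $v=e^{\Lambda_{t,A}}$ has mean $1$. Integrating the inequality $v(\log v-1)^+\le v\log v-v+1$ against this measure gives $\E(\Lambda_{t,A}-1)^+\le H_t(A)$. The first claim follows. For the second, apply \eqref{eq:jensen} to $Z=Y(\p(t))-\Lambda_{t,A}$ and add the first bound.
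\end{proof}

We now choose the starting slot $s$ and the densities $\phi_t$ for Lemma \ref{lem:clausius}. Put $K_*=\theta^2\Delta/\ell$. Condition \eqref{eq:T} says that $K_T\le\theta^2\Delta/(nh+2\ell)$. Hence
\begin{equation}\label{eq:KT}
K_T<K_*/2\qquad\text{and}\qquad nhK_T\le\theta\Delta .
\end{equation}

\begin{lemma}\label{lem:start}
There is a slot $s<T$ with $K_s\le K_*$ and $\EF[U(\p(s))-K_s\log u_s(\p(s))]\ge\Phi(K_s)-\theta\Delta$.
\end{lemma}
\begin{proof}
Suppose first that $K_0>K_*$. At least $\tau\log2-1\ge\tau/2$ slots have $K_t\in[K_*/2,K_*]$, and all of them precede $T$ by \eqref{eq:KT}. By Lemma \ref{lem:diss}(i), one of them satisfies $K_s\sigma_s\le2\Delta/\tau$. Apply Lemma \ref{lem:diss}(ii) to the single set $\mathcal T$ with $L=2\ell/\theta^2$. By \eqref{eq:tau}, $K_sH_s(\mathcal T)\le2\theta^2\varepsilon'\Delta$. Moreover,
$$U(\p(s))-K_s\log u_s(\p(s))=\Phi(K_s)-K_s\Lambda_{s,\mathcal T},$$
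and Lemma \ref{lem:transfer} gives $K_s\EF\Lambda_{s,\mathcal T}\le K_s+2\theta^2\Delta\le\theta\Delta$.

Suppose next that $K_0\le K_*$, and take $s=0$, so that $u_s=1$. As $K_0<\Delta$, assumption (a) gives $K_0\ge k\bar w/\theta\ge\Delta_B/\theta$ for every block. Put
$$\bar U=\sum_B\E_\lambda U_B,\qquad v=\sum_B\frac{\Delta_B^2}{8K_0}\le\frac{\theta\Delta}4 .$$
By \eqref{eq:sums} and \eqref{eq:psi}, $\Phi(K_0)\le\omega+\bar U+v$. The variables $U_B(\p(0))$ are independent. By Hoeffding's lemma, \eqref{eq:jensen} therefore applies to $Z=(\bar U-v-\sum_BU_B(\p(0)))/K_0$. This gives
$$\EF U(\p(0))\ge\bar U-v-K_0\ell\ge\Phi(K_0)-\omega-2v-\theta^2\Delta\ge\Phi(K_0)-\theta\Delta ,$$
as required.
\end{proof}

From now on put $L=kh/\theta$ and $\hat K_t=K_t/(1-\theta)$. In slot $t$, call a block \emph{hot} if $K_t>\Delta_B/\theta$, \emph{frozen} if $K_t<\Delta_B/L$, and \emph{active} otherwise.

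\begin{lemma}\label{lem:active}
For each $t$ there is a probability density $\phi_t$, with $\log\phi_t$ bounded, such that
\begin{equation}\label{eq:active}
\EF\log\phi_t(\p(t))\ge\sum_{B\text{ active}}I_B(\hat K_t)-\sum_{B\text{ active}}\frac{\omega_B}{\theta K_t}-\frac1\theta\Big(\ell+\frac{e^L\sigma_t}{\rho\varepsilon'}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $A$ be the union of the active blocks. Let $U_A$, $z_A$ and $\omega_A$ be the sums of $U_B$, $z_B$ and $\omega_B$ over these blocks. Put $\beta=1/K_t$, $\hat\beta=(1-\theta)\beta$ and
$$\phi_t=\exp\big(\hat\beta U_A-z_A(\hat\beta)\big).$$
The cut terms that meet $A$ have a sum between $0$ and $\omega_A$. So the density of $\pi_t(\cdot\,|\,\p_{A^c})$ is at most $\exp(\beta U_A+\beta\omega_A-z_A(\beta))$. It follows that
$$Y=-\theta\beta U_A+z_A(\beta)-z_A(\hat\beta)-\beta\omega_A$$
satisfies $\E_{\pi_t}[e^Y|\p_{A^c}]\le\int\phi_t\,d\lambda=1$. Active blocks have $\Delta_B\le LK_t$. Hence Lemmas \ref{lem:transfer} and \ref{lem:diss}(ii) give $\EF Y(\p(t))\le y$, where $y=\ell+e^L\sigma_t/(\rho\varepsilon')$. By convexity, $z_A(\beta)-z_A(\hat\beta)\ge\theta\beta z_A'(\hat\beta)$. Therefore
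$$\theta\beta\,\EF U_A(\p(t))\ge\theta\beta z_A'(\hat\beta)-\beta\omega_A-y .$$
Multiply by $(1-\theta)/\theta$ and subtract $z_A(\hat\beta)$. Since $\hat\beta z_B'(\hat\beta)-z_B(\hat\beta)=I_B(\hat K_t)$, we obtain \eqref{eq:active}.
\end{proof}

Take $s$ from Lemma \ref{lem:start}. We multiply \eqref{eq:active} by $K_{t-1}-K_t$, sum over $s<t<T$, and bound the three parts of the right side.

\emph{The first part.} Let $J_{B,t}=\psi_B(\hat K_t)-\psi_B(\hat K_{t-1})\ge0$. Since $I_B$ is nonincreasing,
$$(K_{t-1}-K_t)I_B(\hat K_t)\ge(1-\theta)J_{B,t}.$$
For each block, the hot slots come first and the frozen slots come last. Let $t_B$ be the last slot in $\{s+1,\dots,T-1\}$ in which $B$ is not frozen, or $t_B=s$ if there is none. Either $t_B+1=T$, or $B$ is frozen in slot $t_B+1$. As $e^{1/\tau}/(1-\theta)\le4/3$, we have $\hat K_{t_B}\le\frac43(K_T+\Delta_B/L)$. By \eqref{eq:sums} and \eqref{eq:KT},
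$$\sum_Bh|B|\hat K_{t_B}\le\tfrac43\big(nhK_T+2\theta\Delta\big)\le4\theta\Delta .$$
The sum of $J_{B,t}$ over $s<t\le t_B$ telescopes. By \eqref{eq:psi}, the hot slots contribute at most $\theta\Delta_B/8$ to it. Using \eqref{eq:psi} once more,
$$\sum_{s<t<T:\ B\text{ active}}J_{B,t}\ge\inf_{\mathcal C}U_B-h|B|\hat K_{t_B}-\psi_B(\hat K_s)-\frac{\theta\Delta_B}8 .$$
Since $\mathcal C$ is a product set, $\sum_B\inf_{\mathcal C}U_B\ge U^\circ-\omega$. Also $\sum_B\psi_B(\hat K_s)\le\sum_B\psi_B(K_s)\le\Phi(K_s)$. Summed over the blocks, the right side is thus at least $U^\circ-\Phi(K_s)-\frac92\theta\Delta$. The sum of all $J_{B,t}$ is at most $\sum_B\osc U_B\le\Delta$, so the factor $1-\theta$ costs at most $\theta\Delta$. The first part is therefore at least
$$U^\circ-\Phi(K_s)-\tfrac{11}2\theta\Delta .$$

\emph{The second part.} A block is active in at most $1+\tau\log(L/\theta)$ slots, and $(K_{t-1}-K_t)/K_t=e^{1/\tau}-1\le1.1/\tau$. By \eqref{eq:eta}, the amount subtracted is at most
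$$\frac{2\omega}\theta\log\frac{kh}{\theta^2}\le2\theta\Delta .$$

\emph{The third part.} By Lemma \ref{lem:diss}(i) and \eqref{eq:tau}, the amount subtracted is at most
$$\frac{K_s\ell}\theta+\frac{2e^L}{\tau\theta\rho\varepsilon'}\sum_tK_t\sigma_t\le\theta\Delta+2\theta\Delta .$$

Insert these bounds and Lemma \ref{lem:start} into Lemma \ref{lem:clausius}, and use $K_s\ell\le\theta\Delta/2$. The two occurrences of $\Phi(K_s)$ cancel, and
$$\EF U(\p(T))\ge U^\circ-\big(1+\tfrac{11}2+2+3+\tfrac12\big)\theta\Delta=U^\circ-12\theta\Delta .$$
This is \eqref{eq:claim}. So under (a) the failure probability is less than $\varepsilon'$.

Finally, assume (b), and let $t_0=\lceil\rho^{-1}\log(n/\varepsilon')\rceil$. With probability at least $1-\varepsilon'$, every transmitter is updated in the first $t_0$ slots. By \eqref{eq:tau},
$$t_0/\tau\le\theta^2\varepsilon'\big(1+\log(n/\varepsilon')\big)\le\log(2n).$$
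Hence $K_{t_0}\ge n\Delta$ and $t_0<T$. Condition on a sequence of $t_0$ decision sets that covers $\mathcal T$, and order the transmitters by the time of their last update. Given the past, each last update has density at most $e^{\Delta/K_{t_0}}\le e^{1/n}$. So $\p(t_0)$ has conditional density at most $e$ with respect to $\lambda$. From slot $t_0$ on, the schedule is geometric, starts above $\Delta$, and ends at the same $K_T$. Started from $\lambda$, it would fail with probability less than $\varepsilon'$, by case (a). The total failure probability is thus at most $\varepsilon'+e\varepsilon'<\varepsilon$. \qed

\section{Proof of Corollary \ref{cor:main}}\label{app:cor}
For (i), the single block $\mathcal T$ is a $(0,n)$-partition, and $\rho\ge1/(4n)$. Substitute these values into \eqref{eq:tau} and \eqref{eq:T}.

For (ii), a disk of radius $2r_0$ contains $O(D)$ nodes, so $1/\rho=O(D)$. Every node has at most $D$ incoming links. So the scope of a link term meets the scopes of $O(D^2)$ other link terms. We can therefore color the links with $\chi=O(D^2)$ colors so that links of one color have disjoint scopes.

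Give full power to the links of one color and zero power to all others. Each link term of that color then equals its weight. Hence these weights sum to at most $U^*+\epsilon_0\sum_ap_a^{\max}=\Delta$. The penalty weights also sum to at most $\Delta$. The total weight $w_{\rm tot}$ of all terms thus satisfies $\Delta\le w_{\rm tot}\le(\chi+1)\Delta$. Since $w_{\rm tot}\le n\bar w$, we also get $R\ge1$.

We now use the shifting technique of Hochbaum and Maass \cite{HM85}. For an integer $j$, take a square grid of side $jr_0$ with a uniformly random shift. Each cell defines a block, consisting of its transmitters at distance more than $r_0$ from its boundary. A block has at most $k=Dj^2$ members. Every scope lies in a disk of radius $r_0$, so it cannot meet two blocks. A term is cut only if the center of that disk is within $2r_0$ of a grid line, which has probability at most $8/j$. Some shift therefore gives an $(\eta,k)$-partition with $\eta=8(\chi+1)/j$.

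Choose $j=\lceil c_1\theta^{-2}\log(h/\theta)\rceil$. Then $\log(kh/\theta^2)=O(\log(c_1D)+\log(h/\theta))$, so \eqref{eq:eta} holds once $c_1$ is large enough in terms of $D$. We have $kh/\theta=O(h\delta^{-5}\log^2(h/\delta))$. The logarithm in \eqref{eq:T} is $O(\log n+\log(h\ell/\theta))$ for $K_0=2n^2\Delta$. It is $O(\log R+\log(kh\ell/\theta))$ for $K_0=k\bar w/\theta$. Both claims follow. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Consider one pair of scale $w$, with powers $(p_1,p_2)\in[0,3]^2$. It contributes $(1+\nu)w$ to $U$ on the triangle $\mathcal R_1=\{p_1\ge2+p_2\}$. It contributes $w$ on $\mathcal R_2=\{p_2\ge2+p_1\}$, and $0$ elsewhere. Each triangle has uniform measure $1/18$, and no coordinate line meets both. Define
$$G(w)=\sum_{t<T:\ K_t<\nu w}e^{-w/K_t},\qquad c_0=\frac{e^{-6}}{36}\big(1-e^{-1/(4e)}\big).$$

\begin{lemma}\label{lem:pair}
If $G(w)\le1/2$, then at time $T$ the pair lies outside $\mathcal R_1$ with probability at least $c_0$.
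\end{lemma}
\begin{proof}
Condition on the slots $t_1<\dots<t_J<T$ in which one of the two transmitters is updated. By symmetry, independent fair coins decide which one it is. Put $x_j=e^{-w/K_{t_j}}$.

We first bound the probability of staying in $\mathcal R_2$. Take an update from a point of $\mathcal R_2$, and let $l$ be the fraction of the updated line that lies in $\mathcal R_2$. The update stays in $\mathcal R_2$ with probability $l/(l+(1-l)x_j)\ge e^{-x_j/l}$, and is then uniform on that part of the line. So the probability of staying through a run of updates is at least $\E\exp(-\sum_jx_j/l_j)$. Here the expectation refers to the chain that always draws uniformly from the part of the line inside $\mathcal R_2$. This chain preserves the uniform law on $\mathcal R_2$, under which $\E[1/l]=(1/3)/(1/18)=6$. By Jensen's inequality, a pair that starts uniformly on $\mathcal R_2$ stays there with probability at least
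\begin{equation}\label{eq:stay}
\exp\Big(-6\sum_jx_j\Big),
\end{equation}
where the sum is over the run.

If $\sum_{j=1}^Jx_j<1$, the uniform start and \eqref{eq:stay} give probability at least $e^{-6}/18\ge c_0$. Otherwise, let $j_0$ be the largest index with $\sum_{j\ge j_0}x_j\ge1$, so that $\sum_{j>j_0}x_j<1$.

Update $j$ has density at least $y_j=x_j^{1+\nu}$ with respect to the uniform law. We may therefore realize it so that, with probability $y_j$ and independently of the past, it is a uniform draw. Call it a \emph{reset} if this happens and it belongs to transmitter $1$. The updates with $K_{t_j}<\nu w$ contribute at most $G(w)\le1/2$ to $\sum_{j\ge j_0}x_j$. All others have $y_j\ge x_j/e$. Hence $\sum_{j\ge j_0}y_j\ge1/(2e)$, and a reset with $j\ge j_0$ occurs with probability at least $1-e^{-1/(4e)}$.

Condition on the first such reset being update $j$. Then $p_1$ is uniform. If $j=J$, the pair ends outside $\mathcal R_1$ with probability at least $2/3$. If $j<J$, the next update belongs to transmitter $2$ with probability $1/2$. For $p_1\le1$, that update has density at least $1$ on the part of its line inside $\mathcal R_2$. The law after update $j+1$ thus dominates $1/36$ times the uniform law on $\mathcal R_2$. By \eqref{eq:stay}, the pair ends in $\mathcal R_2$ with conditional probability at least $e^{-6}/36$.
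\end{proof}

Take $c=c_0/8$ and $\nu=\delta/c$. For each of the $m$ scales, consider the fraction of its pairs that end outside $\mathcal R_1$. Let $F\in[0,1]$ be the average of these fractions. Then
$$U^*-U(\p(T))\ge\nu mF\ge\nu FU^*/2 .$$
Suppose that at least $m/2$ scales have $G(w)\le1/2$. Lemma \ref{lem:pair} gives $\E F\ge4c$, so $\Pr(F>2c)\ge2c$. On this event the loss exceeds $\delta U^*$, contrary to the hypothesis. So more than $m/2$ scales have $G(w)>1/2$.

A single slot contributes at most $\sum_{j\ge0}e^{-2^j/\nu}\le2e^{-1/\nu}$ to $\sum_iG(2^{-i})$. Hence $m/4\le2Te^{-1/\nu}$, which is the first bound.

If $G(w)>1/2$, then $\min_{t<T}K_t<w<\log(2T)\max_{t<T}K_t$. This interval contains more than $m/2$ powers of two. The ratio of its endpoints is therefore at least $2^{m/2-1}\ge\sqrt{n/8}$, which is the second bound. For logarithmic cooling, $\max_{t<T}K_t/\min_{t<T}K_t\le\log(2T)/\log2$. Then $\log^2(2T)\ge\sqrt{n/8}\,\log2$, so $\log(2T)\ge n^{1/4}/3$. \qed

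Lemma \ref{lem:pair} also gives the $e^{\Omega(n^2)}$ bound mentioned in the introduction. Take $n/2$ pairs of scale $1$ with $\nu=1$. Then $\osc U=n$, so \cite{ZWY11} prescribes $K_0=2n^2$. As long as $\log(T+1)\le2n^2$, we have $G(1)=0$. By the argument above, the loss then exceeds $cU^*$ with probability at least $2c$.

\end{document}
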